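\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE Ratio Consensus in the Presence of Nonstationary Packet Drops:\\ A Wave Number Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The running-sum algorithm of Dom\'inguez-Garc\'ia, Hadjicostis and Vaidya computes averages over a strongly connected directed network whose links drop packets independently with a fixed probability. This paper analyzes the same algorithm under losses that may be nonstationary, correlated and chosen adaptively. We make two assumptions, both conditional on the past and on the other packets of the same slot. A packet sent in slot $k$ arrives with probability at least $q[k]$, where $q$ is nonincreasing and may vanish. A packet between distinct nodes is lost with probability at least a fixed $\delta>0$.

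To each network we attach an integer $s$, its wave number, which is at most half the diameter. Divide time into rounds, each ending as soon as every link has delivered, and let $k_r$ be the start of round $r$. We prove that the ratios, read when their denominators exceed a threshold, converge to the average almost surely on the event that all rounds end and $\sum_r q[k_r]^s=\infty$. On every network with $s\geq1$, this statement is false for every smaller exponent. When $s=0$, as on every bidirectional network, the condition only asks that each link deliver infinitely often, and it is also necessary.
\end{abstract}

\section{Introduction}
Many coordination tasks in networked systems reduce to computing an average. Sensors fuse their measurements in this way, and distributed energy resources use a ratio of two sums to divide a demand among themselves. Over wireless links, communication may be possible in one direction only, and packets may be lost without the sender's knowledge. The quality of a link may also drift, decay, or be degraded on purpose.

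On a reliable directed network, the average can be obtained as the ratio of two linear iterations \cite{KDG,Ben}. Dom\'inguez-Garc\'ia, Hadjicostis and Vaidya \cite{DHV} made this method robust by having each node broadcast running sums, so that one delivered packet makes up for all earlier losses on its link. Their main theorem assumes that packets arrive independently with a common, constant probability. It states that the two iterations become proportional almost surely, and that each node's ratio converges to the average along the infinitely many times at which its denominator exceeds a threshold. An analysis by coefficients of ergodicity appears in \cite{VHD}; see also \cite{HVD}.

Later work has relaxed the loss model in two directions. The first keeps stationarity. Gerencs\'er and Gerencs\'er \cite{GG} expressed the rate of ratio consensus through Lyapunov exponents, and Gerencs\'er and Szemer\'edi \cite{GS} extended this theory to running sums under stationary ergodic losses. The second direction drops statistics but limits the outages. Exponential convergence under a bounded number of consecutive losses is proved in \cite{BCS,Su,SOP} for versions of the algorithm. Olshevsky, Paschalidis and Spiridonoff \cite{OPS} allow the intervals within which every link must deliver to grow logarithmically. For ordinary consensus, unbounded intervals are known to be harmless if the exchanges that actually occur are symmetric, or are answered within a bounded time \cite{Mor,BHOT}. Independent packet drops have neither property.

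This paper removes both stationarity and the limit on outages. We determine how small the success probabilities may become in terms of one integer $s(\G)$, the wave number of the network. It measures how far apart two portions of mass can be kept while both circulate through all links. Provided that packets between distinct nodes retain a fixed positive chance of being lost, we give a series test for convergence in which $s(\G)$ is the best possible exponent on every network. The test contains the convergence theorem of \cite{DHV} for lossy links. Under the same proviso, it identifies the networks on which it suffices that every link deliver infinitely often. These include all bidirectional networks, even if the two directions of a link behave in unrelated ways.

Our results do not replace those of \cite{GS,OPS}. The former gives exact rates, whereas our rate constant is not explicit, and the latter needs no randomness. Several ingredients of the proof have precedents. The description by masses waiting on links is from \cite{DHV,VHD}. Random walks driven by shared clocks were used for asynchronous averaging in \cite{EPP}, and meetings of two tokens under a hostile scheduler were studied in \cite{CTW}. The step from precedence constraints to a periodic timetable is classical in scheduling \cite{Rei}. That long delays can prevent consensus goes back to \cite[Ch.~7, Example~1.2]{BT}.

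Section~\ref{prelim} gives the model and recalls the algorithm. Section~\ref{wave} defines the wave number, states the main result and gives examples. Section~\ref{transport} shows that errors of opposite signs must approach each other. Section~\ref{conv} proves the convergence test and its sharpness, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}
This section introduces the loss model, the algorithm, and the notion of convergence.

\subsection{Network Communication Model}
The network is a strongly connected directed graph $\G=(\mathcal V,\mathcal E)$ with $n\geq2$ nodes and $m$ links, including a self-loop at each node. The link $(j,i)$ goes from its \emph{tail} $i$ to its \emph{head} $j$, and it is \emph{proper} if $i\neq j$. A link $f$ \emph{follows} $e$ if the tail of $f$ is the head of $e$. A \emph{walk with $u$ steps} is a sequence $e_0e_1\cdots e_u$ of links, each following the previous one. It is proper if all its links are. For proper links $e,f$, let $\mathrm{dist}(e,f)$ be the least number of steps of a proper walk from $e$ to $f$. This number is finite.

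Let $x_e[k]=1$ if link $e$ delivers its packet in slot $k\geq0$, and $x_e[k]=0$ otherwise. A realization of these variables is a \emph{pattern}. Let $\F_k$ be the history of the slots before $k$.

\begin{definition}\label{adm}
Let $q[0]\geq q[1]\geq\cdots\geq0$ and $0<\delta<1$ be deterministic. A loss process is \emph{admissible}, with \emph{floor} $q$ and \emph{margin} $\delta$, if for all $k$ the probability
\[
\Pr\{x_e[k]=1\mid \F_k,\ (x_f[k])_{f\neq e}\}
\]
is almost surely at least $q[k]$ for every link $e$, and at most $1-\delta$ for every proper link $e$.
\end{definition}

The floor may be identically zero, and self-loops may be reliable or lossy. The model of \cite{DHV} with success probability $q<1$ has constant floor $q$ and margin $1-q$. Another example is a jammer that observes the past and chooses which links to block, while unblocked packets are lost independently with probability $\delta$. Conditioning on one link at a time shows that, for any set $O$ of proper links and any $e\notin O$,
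\begin{equation}\label{alone}
\Pr\{x_e[k]=1,\ x_f[k]=0\ \forall f\in O\mid\F_k\}\geq\delta^{|O|}\Pr\{x_e[k]=1\mid\F_k\}\geq \delta^{|O|}q[k].
\end{equation}

Put $k_0=0$, and let $k_{r+1}$ be the least $k$ such that every link delivers in one of the slots $k_r,\dots,k-1$. These slots form \emph{round} $r$. A pattern is \emph{fair} if all $k_r$ are finite, that is, if every link delivers infinitely often.

\subsection{Double-Iteration Algorithm with Running Sums}
Let $P=[p_{ji}]$ be column stochastic, with $p_{ji}>0$ exactly when $(j,i)\in\mathcal E$. Let $p$ be its least positive entry. In \cite{DHV}, $p_{ji}$ is the reciprocal of the out-degree of $i$. Starting from $\nu_{ji}[-1]=0$, the first iteration is
\begin{equation}\label{alg}
\begin{aligned}
\nu_{ji}[k]&=\begin{cases}p_{ji}\sum_{t=0}^k y_i[t],&x_{ji}[k]=1,\\ \nu_{ji}[k-1],&x_{ji}[k]=0,\end{cases}\\
y_j[k+1]&=\sum_{i:(j,i)\in\mathcal E}\big(\nu_{ji}[k]-\nu_{ji}[k-1]\big).
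\end{aligned}
\end{equation}
The second iteration produces $z_j[k]$ by the same rule, with the same pattern, from values $z_j[0]>0$. Define
\[
Z=\sum_jz_j[0],\qquad \overline v=\frac1Z\sum_jy_j[0],\qquad \xi_j[k]=y_j[k]-\overline v z_j[k],\qquad C=\frac{Zp^{n-1}}{m}.
\]
Average consensus is the case $z_j[0]=1$. General weights cover the resource coordination problem of \cite{DHV}. We say that \emph{ratio consensus is reached} if, for every node $j$,
\begin{equation}\label{goal}
\xi_j[k]\to0\qquad\text{and}\qquad z_j[k]\geq C\ \text{ for infinitely many }k.
\end{equation}
Then $y_j[k]/z_j[k]\to\overline v$ along the times at which $z_j[k]$ is at least $C$, or at least any smaller positive threshold.

\section{Wave Number of a Network}\label{wave}
Losses can prevent convergence by making two portions of mass chase each other around the network. The following definition describes timetables for such a chase.

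Place each proper link $e$ at a point $\omega(e)$ of the circle $\mathbb R/2\mathbb Z$. The \emph{length} of a step from $e$ to $f$ is the representative of $\omega(f)-\omega(e)$ in $[0,2)$. The length of a proper walk is the sum of the lengths of its steps.

\begin{definition}
For an integer $s\geq1$, an \emph{$s$-wave} is a nonconstant placement $\omega$ under which every proper walk with $s$ steps has length less than $1$, that is, less than half a turn. The \emph{wave number} $s(\G)$ is the largest $s$ for which an $s$-wave exists, and is $0$ if none exists.
\end{definition}

Every proper walk can be extended, so under an $s$-wave all shorter proper walks also have length less than $1$. Lemma~\ref{cycles} below shows that $s(\G)$ is finite. It does not depend on the weights. From now on $s=s(\G)$ and $0^0=1$.

\textbf{\textit{Main Result:}} For every admissible loss process, ratio consensus is reached almost surely on the event that the pattern is fair and
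\begin{equation}\label{test}
\sum_{r\geq0}q[k_r]^{\,s}=\infty .
\end{equation}
The error decays exponentially in the partial sums of this series (Theorem~\ref{main}). If $s\geq1$, no smaller exponent can be used, even for independent losses (Theorem~\ref{sharp}). If $s=0$, the condition reduces to fairness, which is necessary for \eqref{goal}.

\subsection{Examples}
Short cycles limit the wave number. Here a \emph{cycle} is a closed proper walk that visits no node twice.

\begin{lemma}\label{cycles}
Suppose that the cycles with at most $g$ links together form a connected subgraph containing every node. Then, under any wave, one of these cycles has positive length, and $s(\G)\leq\lfloor (g-1)/2\rfloor$.
\end{lemma}
\begin{IEEEproof}
Consider a $u$-wave, $u\geq1$. If one step leads from a point of the circle to a second point, and another step leads back, then the two points coincide. Otherwise two lengths less than $1$ would add up to $2$.

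Suppose that all cycles with at most $g$ links have length zero, so that each sits at a single point. If two of them share a node, there are steps between them in both directions. By connectedness, all of them sit at the same point. Any other proper link follows a link of these cycles and is followed by one, so it sits there too. This makes the placement constant, a contradiction.

Hence some cycle with $g'\leq g$ links has positive length, which is at least $2$. Going around it $u$ times gives $g'$ consecutive walks of $u$ steps each. Therefore $2u<g'$.
\end{IEEEproof}

With $g=2$, we get $s(\G)=0$ whenever the two-way links alone connect the network. This covers all bidirectional networks. With probability tending to one as $n\to\infty$, it also covers the random networks simulated in \cite{DHV}, in which each link is present independently with probability $1/2$.

Every proper link lies on a cycle with at most $\mathrm{diam}(\G)+1$ links, so
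\[
s(\G)\leq\lfloor \mathrm{diam}(\G)/2\rfloor .
\]
The directed ring attains this bound. Spacing its $n$ links equally around the circle gives steps of length $2/n$, so its wave number is $\lfloor (n-1)/2\rfloor$.

\section{Mass Transport Analysis}\label{transport}
In this section the pattern is arbitrary and fixed. We first express the error as a signed mass that decreases by cancellation. We then show that its positive and negative parts cannot stay more than $s$ steps apart without simultaneous deliveries.

\subsection{Vectorized Description of the Error}
By linearity, $\xi$ also obeys \eqref{alg}. Let $a_{ji}[k]$ be the $\xi$-mass that node $i$ has assigned to link $(j,i)$ up to slot $k$, minus the mass delivered on it before slot $k$. As in \cite{DHV}, $a_{ji}[0]=p_{ji}\xi_i[0]$ and
\begin{equation}\label{mass}
\xi_j[k+1]=\sum_ix_{ji}[k]a_{ji}[k],\qquad
a_{ji}[k+1]=(1-x_{ji}[k])a_{ji}[k]+p_{ji}\xi_i[k+1].
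\end{equation}
Thus $a[k+1]=A_ka[k]$ with $A_k$ column stochastic. This is the transition matrix of a \emph{particle} that waits on its link until the link delivers. On reaching the head $j$, it enters the link $(l,j)$ with probability $p_{lj}$.

The entries of $a[k]$ sum to zero. Put $L[k]=\|a[k]\|_1$. This quantity is nonincreasing, and $|\xi_j[k+1]|\leq L[k]$. Given a time $T$, let $a^+[k]$ and $a^-[k]$, for $k\geq T$, evolve by \eqref{mass} from the positive and negative parts of $a[T]$. Each has total mass $L[T]/2$, so
\begin{equation}\label{overlap}
L[k]=L[T]-2\sum_{e}\min\{a_e^+[k],a_e^-[k]\}.
\end{equation}

\begin{lemma}\label{equiv}
Ratio consensus is reached if and only if the pattern is fair and $L[k]\to0$. For a fair pattern, each node $j$ has $z_j[k]\geq C$ at some time in every interval $(k_r,k_{r+n}]$.
\end{lemma}
\begin{IEEEproof}
The $z$-masses on the links are nonnegative, obey \eqref{mass}, and sum to $Z$. At time $k_r$ some link holds at least $Z/m$, which it delivers in round $r$. From its head, a path of at most $n-1$ links leads to $j$. Each link of the path passes on at least a fraction $p$ within one more round. This proves the last claim, and with it the ``if'' part.

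Conversely, assume \eqref{goal}. If $(j,i)$ stopped delivering, it would accumulate $p_{ji}z_i[k]$ in every later slot, which forces $z_i[k]\to0$. So the pattern is fair.

Suppose that $L[k]\to\lambda>0$, and take any $T$ with $L[T]-\lambda<\lambda/(2m)$. The sum in \eqref{overlap} then stays below $\lambda/(4m)$. Some link has $a^+_e[T]\geq\lambda/(2m)$. At its next delivery, in slot $k$, its head $j$ receives positive mass $\xi^+\geq\lambda/(2m)$ and some negative mass $\xi^-$. The links leaving $j$ then contribute at least $\min\{\xi^+,\xi^-\}$ to the sum in \eqref{overlap}. Hence $\xi^-<\lambda/(4m)$ and $\xi_j[k+1]>\lambda/(4m)$. Since $T$ can be arbitrarily large, this contradicts \eqref{goal}.
\end{IEEEproof}

\subsection{Encounter Analysis}
Fix a time $T$ and two links $e^0,e^1$. A \emph{token of color} $c\in\{0,1\}$ is a walk whose first link is $e^c$. For the empty walk put $\tau(\emptyset)=T-1$. For a token $\gamma f$, let $\tau(\gamma f)$ be the first slot after $\tau(\gamma)$ in which $f$ delivers. This token \emph{occupies} $f$ at the times $k$ with $\tau(\gamma)<k\leq\tau(\gamma f)$, and \emph{crosses} $f$ in slot $\tau(\gamma f)$.

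Occupation at time $k$ is determined by the slots before $k$. If a token of color $c$ with $u$ links occupies $f$ at time $k$, then a particle on $e^c$ at time $T$ is on $f$ at time $k$ with probability at least $p^{u-1}$.

Two tokens of opposite colors have an \emph{encounter} if they simultaneously occupy the same link, or proper links $e,f$ with $\mathrm{dist}(e,f)\leq s$. They \emph{tie} if they cross distinct proper links in the same slot. The next lemma is the central step of the paper.

\begin{lemma}\label{meet}
There is an integer $N$, depending only on $\G$, with the following property. For every pattern and all $T,e^0,e^1$ such that the tokens with at most $N$ links have finite crossing times, two of these tokens have an encounter or a tie.
\end{lemma}
\begin{IEEEproof}
We show that if this failed for every $N$, there would be an $(s+1)$-wave.

\emph{Step 1: removal of self-loops.} By symmetry assume $\tau(e^0)\leq\tau(e^1)$. Extend $e^0$ by at most $n-1$ proper links to a token $\gamma$ that ends at the tail of $e^1$. If $\tau(\gamma)<\tau(e^1)$, then the tokens $\gamma e^1$ and $e^1$ have an encounter. Otherwise, append one proper link to each of $\gamma$ and $e^1$. At time $\tau(e^1)+1$, each color then has a token with at most $n+1$ links that occupies a proper link. We may restart from that time, at the cost of adding $n$ to $N$. It therefore suffices to prove the lemma when $e^0,e^1$ are proper and only proper walks count as tokens.

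\emph{Step 2: a limiting order.} Suppose there is a counterexample for every $N$. Pass to a subsequence with fixed $e^0,e^1$. There are countably many tokens, so a diagonal argument gives a further subsequence along which the outcome of each comparison between $\tau(\gamma)$ and $\tau(\gamma')$ is eventually constant. From here on, $\tau$ takes values in the resulting totally ordered set. The following properties involve finitely many tokens at a time and hold in the counterexamples, so they hold in the limit.
\begin{itemize}
\item[(a)] $\tau(\gamma)<\tau(\gamma f)$.
\item[(b)] If $\gamma f$ and $\gamma'f$ are tokens and $\tau(\gamma)\leq\tau(\gamma')$, then $\tau(\gamma f)\leq\tau(\gamma'f)$.
\item[(c)] Let $e_0\cdots e_u$ be a proper walk with $0\leq u\leq s+1$. Let $\gamma$ end with $e_0$, and let $\gamma'$ have the opposite color and end with $e_u$. Then $\tau(\gamma')\notin[\tau(\gamma),\tau(\gamma e_1\cdots e_u)]$.
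\end{itemize}
In (a) and (b) the empty walk is allowed as a prefix. For (c), equality with $\tau(\gamma)$ would be a tie, or an encounter on one link. At any other time in the interval, an extension of $\gamma$ occupies some $e_v$ with $v\geq1$, and $\mathrm{dist}(e_v,e_u)\leq s$. Since $\gamma'$ occupies $e_u$ at time $\tau(\gamma')$, this would be an encounter.

Any token $\gamma$ can be extended to the first link of any token $\gamma'$, then along $\gamma'$, and then to any link. By (a) and (b), we obtain:
\begin{itemize}
\item[(d)] Every token has an extension that ends with a prescribed link and crosses it later than a prescribed token crosses its own last link.
\end{itemize}

\emph{Step 3: phases.} Call $\gamma_1,\dots,\gamma_t$ \emph{alternating on $e$} if these tokens end with $e$, have increasing crossing times, and alternate in color. Let $e'$ follow $e$. By (b), and (c) with $u=0$, the tokens $\gamma_1e',\dots,\gamma_te'$ are alternating on $e'$. By (c) with $u=1$,
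\begin{equation}\label{interlace}
\tau(\gamma_ve')<\tau(\gamma_{v+1}),\qquad 1\leq v<t.
\end{equation}

We claim that no interval $(\tau(\gamma),\tau(\gamma f)]$ contains the times of $m+1$ tokens alternating on one link $e$. Suppose it did, and take a proper walk $e\,e_1\cdots e_u$ with $e_u=f$ and $1\leq u\leq m$. Repeated use of \eqref{interlace} gives
\[
\tau(\gamma_1e_1\cdots e_u)<\tau(\gamma_2e_1\cdots e_{u-1})<\cdots<\tau(\gamma_{u+1})\leq\tau(\gamma f).
\]
This contradicts (b), because $\tau(\gamma)<\tau(\gamma_1e_1\cdots e_{u-1})$.

Order the tokens that end with $e$ by crossing time, and call the maximal runs of one color the \emph{phases} of $e$. The times up to that of a given token are covered by finitely many intervals of the above form. Hence only finitely many phases precede any given phase. By (d) there are infinitely many phases. We can thus number them consecutively as $\Phi_e^r$, starting with $r=0$ or $r=1$ so that $\Phi^r_e$ has color $r\bmod2$.

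\emph{Step 4: each step eventually shifts the phase number by a constant.} For $f$ following $e$, let $\varphi_{ef}(r)$ be the least phase number of a token $\gamma f$ with $\gamma\in\Phi_e^r$. By Step~3, all these tokens have phase numbers less than $\varphi_{ef}(r+1)$. Hence $\varphi_{ef}(r)-r$ is nondecreasing.

Complete the step from $e$ to $f$ to a proper walk that returns to $e$ in $u$ steps. Let $\psi$ be the composition of the maps $\varphi$ along this walk. Extending a token of $\Phi_e^r$ along the walk gives a token whose phase number is at least $\psi(r)$. By the claim in Step~3, that number is at most $r+um$. Now $\psi(r)-r$ is a sum of $u$ terms that are bounded below, and the first is $\varphi_{ef}(r)-r$. This first term is therefore bounded above, so it eventually equals a constant $w_{ef}$. The constant is even, because extension preserves color. For large $r$ we have $\varphi_{ef}(r+1)=\varphi_{ef}(r)+1$, and hence
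\begin{equation}\label{shift}
\gamma\in\Phi_e^r\quad\Longrightarrow\quad \gamma f\in\Phi_f^{\,r+w_{ef}}.
\end{equation}

\emph{Step 5: construction of the wave.} Let $B_e^r$ be the set of tokens whose crossing time is at most that of some member of $\Phi_e^r$. Then $B_e^r\subsetneq B_e^{r+1}$. For large $r$, (a) and \eqref{shift} give
\begin{equation}\label{inc1}
B_e^r\subseteq B_f^{\,r+w_{ef}}\qquad\text{if $f$ follows $e$}.
\end{equation}
Next, consider a proper walk with $s+1$ steps from $e$ to $f$, and let $w$ be the sum of the shifts along it. Take $\gamma\in\Phi_e^{r+1}$. Its extension along the walk lies in $\Phi_f^{r+1+w}$, so it is later than every $\gamma'\in\Phi_f^{r+w}$. By (c), every such $\gamma'$ has $\tau(\gamma')<\tau(\gamma)$. Thus, for large $r$,
\begin{equation}\label{inc2}
B_f^{\,r+w}\subsetneq B_e^{r+1}.
\end{equation}

Consider the finite system in real unknowns $t_e$ with one inequality for each instance of \eqref{inc1} and \eqref{inc2}, respectively:
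\begin{equation}\label{system}
t_e\leq t_f+w_{ef},\qquad\qquad t_f<t_e+1-w .
\end{equation}
Such a system is solvable if the constants around each cyclic chain of inequalities have a nonnegative sum, and a positive sum when the chain contains a strict inequality. (Lower the constants of the strict inequalities slightly and use shortest-path distances.) A cyclic chain through $e$ with sum $o$ yields $B_e^r\subseteq B_e^{r+o}$ for large $r$, with strict inclusion if it uses \eqref{inc2}. Hence $o\geq0$, and $o>0$ in the strict case. So \eqref{system} has a solution.

Put $\omega(e)=t_e\bmod2$. The numbers $t_f+w_{ef}-t_e$ are nonnegative, and their sum over any $s+1$ consecutive steps is less than $1$. Since the $w_{ef}$ are even, these numbers are the step lengths of $\omega$.

If $\omega$ were constant, they would all vanish. By \eqref{shift}, the quantity $r+t_e$ would then be unchanged whenever a token of a late phase $\Phi_e^r$ is extended. All extensions of that token that end with $e$ would lie in $\Phi_e^r$, contrary to (d). Thus $\omega$ is an $(s+1)$-wave, which contradicts $s=s(\G)$.
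\end{IEEEproof}

\section{Convergence Analysis of the Double-Iteration Algorithm}\label{conv}
We now return to random losses. The margin lets us exclude ties with a fixed positive probability. The floor turns an encounter into a cancellation with probability of order at least $q^s$.

\subsection{Convergence Test}
We use L\'evy's extension of the Borel--Cantelli lemmas \cite[\S12.15]{Wil}. It states that if $(\mathcal H_b)$ is a filtration and $J_b\in\mathcal H_{b+1}$, then almost surely on the event $\sum_b\Pr\{J_b\mid\mathcal H_b\}=\infty$,
\[
\frac{\sum_{b<u}\one_{J_b}}{\sum_{b<u}\Pr\{J_b\mid\mathcal H_b\}}\to1\qquad\text{as }u\to\infty .
\]

\begin{theorem}\label{main}
Let $\G$ be strongly connected with wave number $s$, and let the loss process be admissible with floor $q$ and margin $\delta$. Put $S_r=\sum_{u<r}q[k_u]^s$. There is $\kappa>0$, depending only on $P$ and $\delta$, such that the following holds almost surely on the event that the pattern is fair and $S_r\to\infty$. Ratio consensus is reached, and for all sufficiently large $r$,
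\begin{equation}\label{rate}
\left|\frac{y_j[k]}{z_j[k]}-\overline v\right|\leq\frac{\exp(-\kappa S_r)}{C}\qquad\text{whenever }k>k_r\text{ and }z_j[k]\geq C .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $N$ from Lemma~\ref{meet}, and put $M=N+s$ and $T_b=k_{bM}$. Let $\mathcal H_b$ be the history before $T_b$. Let $Q_b=q[T_b]^s$ if $T_b<\infty$, and $Q_b=0$ otherwise. This sequence is nonincreasing and lies in $[0,1]$.

Condition on $\mathcal H_b$, with $T=T_b$ finite. Choose links $e^0,e^1$ such that $a^+_{e^0}[T]$ and $a^-_{e^1}[T]$ are both at least $L[T]/(2m)$. Consider the tokens with at most $N$ links. There are at most $2m^N$ of them. If $k_{bM+N}$ is finite, they all cross before that time.

\emph{Ties.} Call a slot \emph{busy} if one of these tokens crosses a proper link in it. There are at most $2m^N$ busy slots. The set of occupied proper links at time $k$ is $\F_k$-measurable. By \eqref{alone}, the conditional probability that exactly one of them delivers is at least $\delta^m$ times the conditional probability that slot $k$ is busy. Summing over $k$, the next busy slot exists and contains a tie with conditional probability at most $1-\delta^m$. Hence the event $U_b$ that there is no tie satisfies
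\begin{equation}\label{notie}
\Pr\{U_b\mid\mathcal H_b\}\geq\rho,\qquad \rho:=\delta^{2m^{N+1}}.
\end{equation}

\emph{Cancellation.} Let $\sigma$ be the time of the first encounter, so that $\{\sigma=k\}\in\F_k$. If $\sigma$ is finite, then $\sigma<k_{bM+N}$ and $\sigma+s<T_{b+1}$. Select one encounter at time $\sigma$ by a fixed rule. Let $e_0\cdots e_u$, with $0\leq u\leq s$, be a shortest walk that witnesses it.

Let $J_b$ be the event that $\sigma<\infty$ and that, for each $0\leq v<u$, link $e_v$ delivers and link $e_u$ does not in slot $\sigma+v$. (If $T_b=\infty$, then $J_b$ does not occur.) Then $J_b\in\mathcal H_{b+1}$. On $J_b$, tokens of both colors with at most $M$ links occupy $e_u$ at time $\sigma+u$. By \eqref{overlap},
\begin{equation}\label{contract}
L[\sigma+u]\leq(1-\varepsilon)L[T_b]\quad\text{on }J_b,\qquad\varepsilon:=p^M/m .
\end{equation}

By \eqref{alone}, given the history before a finite $\sigma$, the event $J_b$ has probability at least $(\delta q[\sigma+s])^s$. On $U_b\cap\{T_{b+1}<\infty\}$, Lemma~\ref{meet} shows that $\sigma$ is finite, and then $q[\sigma+s]^s\geq Q_{b+1}$. Together with \eqref{notie}, this gives
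\begin{equation}\label{chance}
\Pr\{J_b\mid\mathcal H_b\}\geq\delta^s\Ex[\one_{U_b}Q_{b+1}\mid\mathcal H_b]
\geq\delta^s\big(\rho Q_b-\Ex[Q_b-Q_{b+1}\mid\mathcal H_b]\big).
\end{equation}

\emph{Summation.} The terms subtracted in \eqref{chance} are nonnegative and their sum has expectation at most $1$. Their sum is therefore almost surely finite. For a fair pattern, monotonicity gives $\sum_{b<u}Q_b\geq S_{uM}/M$.

On the event in the statement, L\'evy's theorem now shows that at least $(1-o(1))\delta^s\rho S_{uM}/M$ of the events $J_0,\dots,J_{u-1}$ occur. Also $S_r\leq S_{uM}+M$ for $uM\leq r<(u+1)M$. By \eqref{contract}, we get $L[k_r]\leq\exp(-\kappa S_r)$ for all large $r$, with $\kappa=\varepsilon\delta^s\rho/(2M)$. Lemma~\ref{equiv} gives ratio consensus, and $|\xi_j[k]|\leq L[k_r]$ for $k>k_r$ gives \eqref{rate}.
\end{IEEEproof}

The test involves the random times $k_r$. At the price of one more power of $q$, it follows from a condition on the floor alone. A constant floor recovers the convergence theorem of \cite{DHV} for $0<q<1$.

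\begin{corollary}\label{floor}
If the loss process is admissible and $\sum_kq[k]^{s+1}=\infty$, then ratio consensus is reached almost surely.
\end{corollary}
\begin{IEEEproof}
Since $\sum_kq[k]=\infty$, L\'evy's theorem shows that the pattern is almost surely fair. Let $R_r$ be the sum of $q[k]$ over round $r$. For a link $e$, sum $\Pr\{x_e[k]=1\mid\F_k\}$ from slot $k_r$ up to and including the next delivery of $e$. This sum has conditional mean at most $1$, and for a link that completes the round it is at least $R_r$. Hence $\Ex[R_r\mid\F_{k_r}]\leq m$.

For every integer $u$, it follows that $\sum_rq[k_r]^sR_r\one_{\{S_{r+1}\leq u\}}$ has mean at most $mu$. So $\sum_rq[k_r]^sR_r$ is almost surely finite on the event that $S_r$ stays bounded. But this sum is at least $\sum_kq[k]^{s+1}=\infty$. Thus $S_r\to\infty$ almost surely, and Theorem~\ref{main} applies.
\end{IEEEproof}

\subsection{Sharpness of the Exponent}
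We next turn an $s$-wave into a loss process. Links are opened in the order prescribed by the wave. A particle that slips ahead through fewer than $s$ unscheduled deliveries is picked up again by its own portion of the mass.

\begin{theorem}\label{sharp}
Let $\G$ be strongly connected with wave number $s\geq1$, and fix $P$ and $z[0]$. Let $\beta>1/s$ and $q[k]=\frac12(k+1)^{-\beta}$. There are initial values $y[0]$ and an admissible loss process with floor $q$ and margin $1/2$ such that:
\begin{enumerate}
\item losses are independent across links and slots, and self-loops are reliable;
\item $k_r=O(r\log^2r)$ almost surely;
\item with positive probability, ratio consensus is not reached.
\end{enumerate}
Consequently, the convergence assertion of Theorem~\ref{main} fails on $\G$ if $s$ is replaced by any real $s'\in[0,s)$.
\end{theorem}
\begin{IEEEproof}
\emph{The process.} Fix an $s$-wave $\omega$. Put $\theta_0=0$, and list as $\theta_1<\theta_2<\cdots$ the positive reals that are congruent modulo $1$ to some $\omega(e)$. A half-open interval of length $1$ contains at most $m$ of them.

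Let $K\geq m$ be large. In slots $0,\dots,K-1$, every proper link delivers with probability $1/2$. Then come stages $u=1,2,\dots$, with stage $u$ lasting $\ell_u=\lceil\log^2(K+u)\rceil$ slots. In stage $u$, the proper links with $\omega(e)\equiv\theta_u\pmod1$ are \emph{open} and deliver with probability $1/2$. The other proper links deliver with probability $q[k]$, and we call their deliveries \emph{stray}. Self-loops always deliver, and all outcomes are independent.

Since $\sum_u2^{-\ell_u}<\infty$, almost surely every open link delivers in every sufficiently late stage. Any $m$ consecutive stages open all proper links. This proves 2).

\emph{Colors and due times.} Say that a proper link $e$ has color $c\in\{0,1\}$ after stage $u\geq0$ if $\omega(e)+c$ has a representative modulo $2$ in $(\theta_u,\theta_u+1]$. Exactly one $c$ qualifies.

The \emph{position} of a particle is its link if that link is proper. If the particle is on a self-loop, its position is the next proper link it will enter, which we sample in advance. A particle of color $c$ carries a real \emph{due time} $D\equiv\omega(e)+c\pmod2$, where $e$ is its position. At each step of the position, $D$ increases by the length of the step.

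By Lemma~\ref{cycles} with $g=n$, some cycle has positive length. For each $c$, travel around this cycle from a negative due time of color $c$. Let $e^c$ be the first link at which $D>0$. There $D<1$, so $e^c$ has color $c$ after stage $0$. Thus $e^0$ and $e^1$ are distinct links of one cycle, and they have distinct tails. Start a particle of color $c$ on $e^c$ at time $K$, with this due time.

\emph{Each particle keeps its color with high probability.} Let $E_u$ be the event that its due time equals $\theta_u$ throughout stage $u$. Let $E'_u$ be the event that stages $\max\{1,u-m+1\},\dots,u$ contain at least $s$ stray deliveries. We claim that if none of these events occurs, then for all $u$,
\begin{equation}\label{invariant}
\theta_u\leq D<\theta_u+1\ \text{ during stage }u,\qquad D>\theta_u\ \text{ at its end.}
\end{equation}
The lower bounds hold because $D$ is nondecreasing, takes values among the $\theta_u$, and no $E_u$ occurs.

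For the upper bound, use induction on time. Suppose the particle last crossed an open link in stage $v$. Just before that crossing, $D$ was congruent to $\theta_v$ modulo $1$, so $D=\theta_v$ by the induction hypothesis. If there has been no such crossing, use instead the step into $e^c$, which started from $D\leq\theta_0$, and put $v=0$.

As long as at most $s-1$ stray crossings have followed, the position has made at most $s$ steps from that value. The wave property gives $D<\theta_v+1$, which implies the upper bound. An $s$th stray crossing in a stage $u$ would start from $\theta_u\leq D<\theta_v+1$. Then all $s$ stray crossings would lie in the stages covered by $E'_u$, which is excluded. This proves \eqref{invariant}.

While $D=\theta_u$, the position is an open link. From there, a proper walk with at most $m$ steps crosses only open links and ends with a step of positive length. Allowing one slot to leave a self-loop, $D$ increases within $m+1$ slots of the stage with conditional probability at least $(p/2)^{m+1}$. This and a union bound over sets of $s$ deliveries give
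\[
\Pr\{E_u\}\leq\big(1-(p/2)^{m+1}\big)^{\lfloor\ell_u/(m+1)\rfloor},\qquad
\Pr\{E'_u\}\leq\big(m^2\ell_u\,q[K+u-m]\big)^s .
\]
Because $\beta s>1$, the sum of these bounds over $u$ tends to zero as $K\to\infty$. Take $K$ so large that it is below $1/4$. By \eqref{invariant}, with probability at least $3/4$ the position of the particle has color $c$ after every stage.

\emph{Initial values.} Condition on the event that, in all slots before $K$, the links $e^0,e^1$ fail and all other links deliver. This event has positive probability and is independent of the later slots.

If this pattern continued forever, a particle leaving node $i$ would be trapped on $e^0$ with some probability $h_i$, and on $e^1$ otherwise. The vector $h$ is not constant. Indeed, if it were, the first-step equation at the tail of $e^0$ would force the value $1$, and the one at the tail of $e^1$ would force $0$.

Choose nodes $i,l$ with $\eta=h_i-h_l>0$. Put $y_i[0]=1$ and $y_l[0]=-1$, and set the other values to zero. Then $\overline v=0$, and for large $K$,
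\[
\big\|a[K]-\eta(\one_{e^0}-\one_{e^1})\big\|_1\leq\eta/4 ,
\]
where $\one_e$ is the unit vector of link $e$.

Let $\chi_u(e)\in[0,1]$ be the probability that a particle on link $e$ has a position of color $0$ after stage $u$. This number is deterministic. At the time $k$ when stage $u$ ends, under our conditioning,
\[
\Ex L[k]\geq\Ex\sum_e\chi_u(e)a_e[k]\geq\eta\Big(\frac34-\frac14\Big)-\frac\eta4=\frac\eta4 .
\]
By bounded convergence, $\lim_kL[k]>0$ with positive probability. Lemma~\ref{equiv} gives 3).

Finally, given $s'<s$, choose $\beta>1/s$ with $\beta s'<1$. By 2), the pattern is almost surely fair and $\sum_rq[k_r]^{s'}=\infty$.
\end{IEEEproof}

The failure in Theorem~\ref{sharp} is visible in the ratios themselves. By linearity and positivity, $|\xi_j[k]|\leq\Delta z_j[k]$ with $\Delta=\max_i|\xi_i[0]|/z_i[0]$, and $z_j[k]\leq Z$. So at each of the infinitely many times with $|\xi_j[k]|\geq\epsilon$, for some $\epsilon>0$, the denominator is at least $\epsilon/\Delta$ and the ratio is wrong by at least $\epsilon/Z$.

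The two theorems identify the networks on which no floor is needed.

\begin{corollary}\label{dichotomy}
The following are equivalent for a strongly connected network.
\begin{enumerate}
\item $s(\G)=0$.
\item For every admissible loss process and all initial values, ratio consensus is reached almost surely on the event that the pattern is fair.
\end{enumerate}
On such a network, let losses be independent across links and slots, with arbitrary success probabilities $q_e[k]$ that are at most $1-\delta$ on proper links. Then ratio consensus is reached almost surely if and only if $\sum_kq_e[k]=\infty$ for every link $e$.
\end{corollary}
\begin{IEEEproof}
If $s=0$, then $S_r=r$ in Theorem~\ref{main}. If $s\geq1$, Theorem~\ref{sharp} contradicts 2). For independent losses, the Borel--Cantelli lemmas show that the pattern is fair with probability one if all the series diverge, and with probability zero otherwise. Fairness is necessary by Lemma~\ref{equiv}.
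\end{IEEEproof}

\begin{remark}
The margin cannot be omitted from Corollary~\ref{dichotomy} on any network, by the mechanism of the example in \cite{BT}. Split the nodes into two nonempty sets. Let the links inside each set always deliver, and let all links between the sets deliver together, at widely spaced times. A particle released in one set is waiting on a link to the other set at the next such time, except with probability exponentially small in the gap. Choose the gaps so that these probabilities sum to less than $1/4$. Then masses $+1$ and $-1$ started in different sets keep changing sides, and $L[k]\geq1/2$ for all $k$.
\end{remark}

\section{Concluding Remarks}\label{concl}
We have given a convergence test for running-sum ratio consensus under nonstationary and adaptive losses, assuming that packets between distinct nodes keep a fixed positive chance of being lost. The best exponent in the test is the wave number of the network. Delivering infinitely often on every link is sufficient in this model exactly when the wave number is zero.

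Two questions are left open. First, the integer $N$ in Lemma~\ref{meet} comes from a compactness argument, so we have no explicit bound on $\kappa$. Second, the test is sharp when the floor is sampled once per round, but a gap remains for conditions on the floor alone. For floors of order $k^{-\beta}$ and $s\geq1$, we proved convergence when $\beta\leq1/(s+1)$ and gave counterexamples when $\beta>1/s$. We do not determine the critical $\beta$ between these values.

\begin{thebibliography}{99}
\bibitem{KDG} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE FOCS}, 2003, pp. 482--491.
\bibitem{Ben} F. B\'en\'ezit, V. Blondel, P. Thiran, J. Tsitsiklis, and M. Vetterli, ``Weighted gossip: Distributed averaging using non-doubly stochastic matrices,'' in \emph{Proc. IEEE ISIT}, 2010, pp. 1753--1757.
\bibitem{DHV} A. D. Dom\'inguez-Garc\'ia, C. N. Hadjicostis, and N. H. Vaidya, ``Distributed algorithms for consensus and coordination in the presence of packet-dropping communication links, Part I: Statistical moments analysis approach,'' arXiv:1109.6391, 2011.
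\bibitem{VHD} N. H. Vaidya, C. N. Hadjicostis, and A. D. Dom\'inguez-Garc\'ia, ``Distributed algorithms for consensus and coordination in the presence of packet-dropping communication links, Part II: Coefficients of ergodicity analysis approach,'' arXiv:1109.6392, 2011.
\bibitem{HVD} C. N. Hadjicostis, N. H. Vaidya, and A. D. Dom\'inguez-Garc\'ia, ``Robust distributed average consensus via exchange of running sums,'' \emph{IEEE Trans. Automat. Control}, vol. 61, pp. 1492--1507, 2016.
\bibitem{GG} B. Gerencs\'er and L. Gerencs\'er, ``Tight bounds on the convergence rate of generalized ratio consensus algorithms,'' \emph{IEEE Trans. Automat. Control}, vol. 67, pp. 1669--1684, 2022.
\bibitem{GS} B. Gerencs\'er and L. Szemer\'edi, ``Convergence rate analysis of ratio consensus algorithms with column-allowable matrices,'' arXiv:2605.28455, 2026.
\bibitem{BCS} N. Bof, R. Carli, and L. Schenato, ``Average consensus with asynchronous updates and unreliable communication,'' in \emph{Proc. IFAC World Congress}, 2017.
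\bibitem{Su} L. Su, ``On the convergence rate of average consensus and distributed optimization over unreliable networks,'' arXiv:1606.08904.
\bibitem{SOP} A. Spiridonoff, A. Olshevsky, and I. Ch. Paschalidis, ``Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions,'' arXiv:1811.03982.
\bibitem{OPS} A. Olshevsky, I. Ch. Paschalidis, and A. Spiridonoff, ``Fully asynchronous push-sum with growing intercommunication intervals,'' arXiv:1802.08634, 2018.
\bibitem{Mor} L. Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Automat. Control}, vol. 50, pp. 169--182, 2005.
\bibitem{BHOT} V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, ``Convergence in multiagent coordination, consensus, and flocking,'' in \emph{Proc. IEEE CDC--ECC}, 2005.
\bibitem{EPP} D. Elboim, Y. Peres, and R. Peretz, ``The asynchronous DeGroot dynamics,'' arXiv:2209.05764, 2022.
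\bibitem{CTW} D. Coppersmith, P. Tetali, and P. Winkler, ``Collisions among random walks on a graph,'' \emph{SIAM J. Discrete Math.}, vol. 6, pp. 363--374, 1993.
\bibitem{Rei} R. Reiter, ``Scheduling parallel computations,'' \emph{J. ACM}, vol. 15, pp. 590--599, 1968.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{Wil} D. Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
\end{thebibliography}
\end{document}
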